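\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Trading Voters for Questions in Voting-Based Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voting-based system for ethical decision making asks many people a few questions each, and must later decide dilemmas that nobody was asked about. We determine how far a large electorate can make up for short questionnaires. Suppose $N$ voters are drawn from an arbitrary population of Thurstone-Mosteller models over $d$ features, and are surveyed in parallel. Over a wide range of $N$, following every two-thirds majority takes $\Theta(d/\ln N)$ questions per voter; we also find the tight dependence on the size of the majority. Random pairwise comparisons attain this bound, and arbitrary yes/no questions cannot beat it. A survey of this size also yields a mixture of $O(d)$ models that approximates Borda scores on every set of alternatives. For plurality, by contrast, $\Omega(d)$ questions per voter are necessary.
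\end{abstract}

\section{Introduction}

Noothigattu et al.~\cite{NGAD} proposed that a machine facing an ethical dilemma should do what society would vote for. Their system collects pairwise comparisons, learns a linear preference model for each voter, summarizes the models, and aggregates at runtime. Its data come from the Moral Machine~\cite{Awad}, and have a shape typical of crowdsourcing: 1.3 million voters, but only about 14 comparisons per voter, which is fewer than the number of features.

The authors acknowledge that so few comparisons may not determine anybody's model. They hope that noise will cancel across voters, and that millions of answers can be pooled. They also point out that they cannot check their decisions against the true vote, because the true vote is unknown. The credibility of the approach therefore rests on a question that they leave open: \emph{can many voters substitute for many questions?}

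We answer this question for the Thurstone-Mosteller (TM) model that they use, with bounded parameters and no other assumption on the population. Say there are $d$ features, and each voter answers $k$ questions that do not depend on the answers of other voters. Let $N$ be the number of voters needed to side with every two-thirds majority. We prove that
\[
\ln N=\begin{cases}
\widetilde\Theta(\sqrt d) & \text{if } 1\le k\lesssim\sqrt d,\\
\Theta(d/k) & \text{if } \sqrt d\lesssim k\lesssim d/\ln d,
\end{cases}
\]
where the tilde hides a factor of $\ln d$. So voters do substitute for questions, but $N$ of them shorten the questionnaire only by a factor of order $\ln N$. Moreover, the failures are not confined to close calls. With polynomially many voters and $d^{0.9}$ questions each, every system can be reduced to guessing on a dilemma where all but a $d^{-0.04}$ fraction of society agrees.

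In Section~\ref{sec:tradeoff}, we prove this tradeoff for supermajorities of general size. The lower bound allows each voter to send any $k$ bits about her preferences. The upper bound uses only random pairwise comparisons. It estimates the outcome of the vote directly, without estimating any individual model.

In Section~\ref{sec:system}, we turn the upper bound into a four-step system with an end-to-end guarantee. Its summary is a mixture of TM models, as Noothigattu et al.\ suggested. In Section~\ref{sec:barriers}, we show that the logarithmic saving disappears if Borda count is replaced by plurality. We also show that polynomially many voters must answer nearly $d$ questions each even if the survey adapts to earlier voters, provided that small constant margins are to be respected.

\section{Related Work}

Kahng et al.~\cite{Kahng} study which voting rules tolerate errors in predicted rankings. They posit a noise model for the predictions, whereas we ask what the data can support. Kim et al.~\cite{Kim} pool Moral Machine voters through a hierarchical prior; our lower bound limits every form of pooling when the population is arbitrary. Feffer et al.~\cite{Feffer} and Baharav et al.~\cite{Baharav} study summarization when the individual models are known.

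Within social choice, the closest work is that of Ge et al.~\cite{Ge}, who show that two comparisons per voter identify the moments of a population of linear voters, and hence the population. We determine how many voters it takes for such identification to settle every vote. Halpern et al.~\cite{HHT} separate Borda count from plurality when voters rank small subsets of a known set of candidates. Our separation concerns candidates that are unknown at survey time, and holds for arbitrary questions.

Our methods draw on several other fields. Vinayak et al.~\cite{Vinayak} estimate the distribution of the biases of $N$ coins from $k$ flips each, at the rate $\max\{1/k,1/\sqrt{k\ln N}\}$; see~\cite{FewAnswers} for threshold functionals of that distribution. This is a one-dimensional precursor of our tradeoff, with no features and no choice of questions. As in that literature, we pair unbiased estimates of polynomials with moment matching~\cite{LNS,CaiLow}.

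The closest lower bound is due to Dagan and Feldman~\cite{DF}. They show that learning a large-margin halfspace from short, non-interactive messages requires a number of users exponential in some power of the inverse margin. They hide a sign vector behind moment-matched mixtures of product distributions, and we follow this plan. We obtain the optimal exponent, for messages of up to nearly $d$ bits, by combining it with hypercontractivity, a familiar tool for one-way communication~\cite{GKKRW}. Section~\ref{sec:barriers} also uses the degree bound for OR~\cite{NS} and the hidden-direction method~\cite{DKS,DH}.

\section{Preliminaries}

The set of alternatives is $\X=[-1,1]^d$. A voter is a vector $\beta\in\R^d$ with $\|\beta\|_2\le1$, so that two uniformly random alternatives differ in utility by $O(1)$ on average. Her preferences follow the TM process: given a finite set $A\subseteq\X$, she sorts independent utilities $U_x\sim\mathcal N(\beta\cdot x,\frac12)$ for $x\in A$.

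A \emph{population} is a probability distribution $\mu$ over voters. Let $\Pi_\mu(A)$ be the distribution of a random voter's ranking of $A$. The share of society that prefers $x$ to $y$ is
\[
p_\mu(x,y)=\E_{\beta\sim\mu}\,\Phi(\beta\cdot(x-y)),
\]
where $\Phi$ is the standard normal distribution function.

A \emph{survey} draws $N$ independent voters from $\mu$, and asks each to compare $k$ pairs from $\X$, with fresh TM noise in every comparison. A question may depend on shared randomness and on the same voter's earlier answers, but not on the answers of other voters. A \emph{$k$-bit survey} is more general: given the shared randomness, voter $i$ reports a string in $\{0,1\}^k$, drawn from a distribution that depends arbitrarily on $i$ and on her own $\beta$. A \emph{system} is a survey together with a map from its results to a rule for choosing among alternatives.

\begin{definition}
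A system is \emph{$\eta$-faithful} if for every population $\mu$, with probability at least $2/3$, its rule chooses $x$ from $\{x,y\}$ for all $x,y\in\X$ with $p_\mu(x,y)\ge1-\eta$.
\end{definition}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $d$ is assumed to exceed an absolute constant. We write $\TV$ for total variation distance, and $(k)_j=k(k-1)\cdots(k-j+1)$. We use two groups of classical facts.

\begin{itemize}
\item \textbf{Approximation theory}~\cite{Timan}. By Bernstein's inequality, a bounded function on $\R$ with spectrum in $[-B,B]$, such as a trigonometric polynomial of degree $B$, satisfies $\|f'\|_\infty\le B\|f\|_\infty$. By the Markov inequalities, a polynomial of degree $D$ that is bounded by $1$ on $[-1,1]$ has derivative at most $D^2$ there, and coefficients at most $e^D$, in absolute value. By Jackson's theorem, a $1$-Lipschitz function on $[-L,L]$ is uniformly within $CL/D$ of a polynomial of degree $D$.

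\item \textbf{Hypercontractivity}~\cite{OD}. For $f:\{\pm1\}^d\to\R$, let $f^{=j}$ be the degree-$j$ part of its Fourier expansion, and let $\T_rf=\sum_jr^jf^{=j}$. Then $\T_rf(Z)=\E f(V)$, where the signs $V_i$ are independent with means $rZ_i$. For $0\le r\le1$, we have $\|\T_rf\|_2\le\|f\|_{1+r^2}$ under the uniform measure.
\end{itemize}

\section{The Tradeoff Between Voters and Questions}\label{sec:tradeoff}

We begin with our main result. For $0<\eta\le1/3$, write $\gamma=\eta/\sqrt{\ln(1/\eta)}$.

\begin{theorem}\label{thm:main}
Let $0<\eta\le1/3$ and $d^3\le N\le\exp(\gamma\sqrt d/160)$. The least $k$ for which there is an $\eta$-faithful system with $N$ voters and $k$ comparisons per voter is
\[
\Theta\left(\frac{\eta^2}{\ln(1/\eta)}\cdot\frac{d}{\ln N}\right),
\]
with absolute implied constants. The same holds for $k$-bit surveys.
\end{theorem}

Together with a bound for single questions, the theorem gives the formula from the introduction.

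\begin{corollary}\label{cor:curve}
Let $N(k)$ be the least number of voters in a $\frac13$-faithful system with $k$ comparisons per voter. If $C\sqrt d\le k\le cd/\ln d$, then $\ln N(k)=\Theta(d/k)$. If $1\le k\le C\sqrt d$, then $\ln N(k)$ is $\Omega(\sqrt d)$ and $O(\sqrt d\ln d)$.
\end{corollary}

We prove the lower bound first, and then develop the estimator that matches it.

\subsection{What Short Questionnaires Miss}

Suppose voters are indexed by sign vectors $V$. A $k$-bit questionnaire is then a family of nonnegative functions $(f_a)_{a\in\{0,1\}^k}$ with $\sum_af_a=1$, where $f_a(V)$ is the probability of the answer $a$.

\begin{lemma}\label{lem:hyper}
Every $k$-bit questionnaire satisfies $\sum_a\|\T_rf_a\|_2\le2^{kr^2}$ for $0\le r\le1$.
\end{lemma}

\begin{proof}
Since $0\le f_a\le1$, hypercontractivity gives $\|\T_rf_a\|_2\le(\E f_a)^{1/(1+r^2)}$. The $2^k$ numbers $\E f_a$ sum to $1$, so by concavity these bounds sum to at most $2^{kr^2/(1+r^2)}$.
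\end{proof}

Next we need a lopsided distribution whose low moments agree with those of its mirror image.

\begin{lemma}\label{lem:moments}
Let $D\ge1$, $t_0>0$, $0<\eta\le1$, and $L=4Dt_0/\eta$. There is a distribution $\lambda$ on $[-L,L]$ with $\lambda(\{t_0\})\ge1-\eta/2$ whose odd moments of order at most $D$ vanish.
\end{lemma}

\begin{proof}
Let $P$ be an odd polynomial of degree at most $D$. Since $P(0)=0$, Bernstein's inequality for $\theta\mapsto P(L\sin\theta)$ gives
\[
|P(t_0)|\le D\arcsin(t_0/L)\max_{[-L,L]}|P|\le\frac\eta2\max_{[-L,L]}|P|.
\]
By the Hahn-Banach theorem, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-L,L]$, of total variation at most $\eta/2$, with $\int P\,d\nu=P(t_0)$ for all such $P$. Add together the unit mass at $t_0$, the measure $\nu_-$, and the reflection of $\nu_+$ about the origin. Every such $P$ has integral zero against the sum. Normalizing the sum gives $\lambda$.
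\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\eta\le1/3$, $4\le N\le\exp(\gamma\sqrt d/160)$, and $k\le\gamma^2d/(8000\ln N)$. For every system with a $k$-bit survey of $N$ voters, there are $\mu$, $x$ and $y$ with $p_\mu(x,y)\ge1-\eta$ such that the system chooses $x$ from $\{x,y\}$ with probability at most $\frac12+\frac1N$.
\end{theorem}

\begin{proof}
Take $\lambda$ from Lemma~\ref{lem:moments}, with $D=\lceil4\log_2N\rceil\le7\ln N$ and $t_0=2\sqrt{\ln(2/\eta)}$. Let $r=2L/\sqrt d$. Since $t_0^2\le8\ln(1/\eta)$, we have $r^2\le512D^2/(\gamma^2d)$. The hypotheses then give $r\le1$ and $kr^2\le D/2$.

\emph{The populations.} For $Z\in\{\pm1\}^d$, define $\mu_Z$ as follows. Draw $t\sim\lambda$, draw independent signs $V_i$ with means $tZ_i/\sqrt d$, and set $\beta=V/\sqrt d$. This voter prefers $Z$ to $-Z$ when $2Z\cdot V/\sqrt d+G>0$, where $G$ is standard normal. Given $t=t_0$, this variable has mean $2t_0$ and is subgaussian with variance proxy $5$. It is therefore nonpositive with probability at most $e^{-2t_0^2/5}\le\eta/2$. Hence $p_{\mu_Z}(Z,-Z)\ge1-\eta$ for every $Z$.

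\emph{One voter.} Fix the shared randomness and one voter's questionnaire. Under $\mu_Z$, she answers $a$ with probability
\[
P_Z(a)=\sum_j\E_{t\sim\lambda}\big[(t/\sqrt d)^j\big]\,f_a^{=j}(Z).
\]
In $P_Z(a)-P_{-Z}(a)$, the even terms cancel, and the odd terms with $j\le D$ vanish. For $j>D$, the moment above is at most $(r/2)^j\le2^{-D}r^j$ in absolute value. For uniformly random $Z$, the Cauchy-Schwarz inequality, Parseval's identity and Lemma~\ref{lem:hyper} give
\[
\E_Z\TV(P_Z,P_{-Z})\le2^{-D}\sum_a\|\T_rf_a\|_2\le2^{-D+kr^2}\le N^{-2}.
\]

\emph{All voters.} Given $Z$ and the shared randomness, the voters' answers are independent. So the survey results under $\mu_Z$ and $\mu_{-Z}$ are within total variation distance $1/N$, on average over $Z$. These two populations call for opposite choices from the same pair $\{Z,-Z\}$. The average probability that the system chooses $Z$ under $\mu_Z$ is therefore at most $\frac12+\frac1{2N}$, and some $Z$ is no better than average.
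\end{proof}

\subsection{Estimating the Vote Directly}

The \emph{random survey at scale} $s\in(0,1]$ generates every question independently. It draws a uniform $g\in\{\pm1\}^d$, and asks the voter to compare $sg/2$ with $-sg/2$. Set $o=1$ if she chooses the former and $o=-1$ otherwise, and record
\[
\xi=\sqrt{\pi/2}\;o\,g/s.
\]
Let $\tilde\beta=\E[\xi\mid\beta]$. The next lemma says that $\tilde\beta$ is a good proxy for $\beta$.

\begin{lemma}\label{lem:proxy}
For every voter $\beta$, we have $\|\tilde\beta\|_2\le1$ and $\E[\xi\xi^\top\mid\beta]=\frac{\pi}{2s^2}I$. Moreover, there is $\alpha\in[1-s^2/2,1]$ with $\|\tilde\beta-\alpha\beta\|_1\le s^2/3$.
\end{lemma}

\begin{proof}
The second moment follows from $o^2=1$. We have $\tilde\beta=\E[\psi(\beta\cdot g)g]$, where $\psi(u)=\sqrt{\pi/2}\,(2\Phi(su)-1)/s$. Note that $\psi'(u)=e^{-s^2u^2/2}$ and $|\psi'''|\le s^2$. Set $\alpha=\E\psi'(\beta\cdot g)$, which lies in $[1-s^2/2,1]$.

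Let $J_i$ be the interval with endpoints $\sum_{l\ne i}\beta_lg_l\pm\beta_i$. Averaging over $g_i$ first shows that $\tilde\beta_i$ is $\beta_i$ times the expected mean of $\psi'$ over $J_i$. In particular, $|\tilde\beta_i|\le|\beta_i|$. Likewise, $\alpha$ is the expected mean of $\psi'$ over the two endpoints of $J_i$. The error bound for the trapezoid rule gives $|\tilde\beta_i-\alpha\beta_i|\le s^2|\beta_i|^3/3$, and we sum over $i$.
\end{proof}

When $k\ll d$, a voter's answers give a very noisy estimate of $\tilde\beta\cdot x$. Substituting that estimate into a nonlinear function creates a bias, which does not average out over voters. For polynomials, the bias can be removed exactly, at a cost in variance.

\begin{lemma}\label{lem:ustat}
Let $P$ be a polynomial on $\R^n$ of degree $D\le k/2$. There is a function $\widehat P$, depending only on $P$ and $k$, with the following property. If $\zeta_1,\dots,\zeta_k$ are independent, with mean $u$ and covariance at most $vI$, then $\widehat P=\widehat P(\zeta_1,\dots,\zeta_k)$ satisfies
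\[
\E\widehat P=P(u),\qquad
\E\widehat P^2\le\sum_{j=0}^D\frac{(2v/k)^j}{j!}\,\|\nabla^jP(u)\|^2.
\]
Here $\|\cdot\|^2$ is the sum of the squared entries of a tensor.
\end{lemma}

\begin{proof}
A symmetric function of $k$ vectors that is affine in each has the form $\sum_j\sum_{|I|=j}M_j[(\zeta_i)_{i\in I}]$, where $M_j$ is a symmetric $j$-linear form. Its restriction to the diagonal determines the $M_j$. So exactly one such function $\widehat P$ satisfies $\widehat P(z,\dots,z)=P(z)$ for all $z$. By uniqueness and Taylor's formula at $u$,
\[
\widehat P=\sum_{j=0}^D\frac1{(k)_j}\sum_{|I|=j}\nabla^jP(u)\big[(\zeta_i-u)_{i\in I}\big].
\]
The terms for different sets $I$ are orthogonal, and those with $I\ne\emptyset$ have mean zero. Each summand of the inner sum has second moment at most $v^j\|\nabla^jP(u)\|^2$. Finally, $\binom kj/(k)_j^2\le(2/k)^j/j!$ for $j\le k/2$.
\end{proof}

Call $F:\R^n\to\R$ \emph{$B$-smooth} if for every $j\ge0$, all its partial derivatives of order $j$ are bounded by $B^j$ in absolute value.

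\begin{lemma}\label{lem:smooth}
Let $F:\R^n\to\R$ be $B$-smooth, where $n,B\le d^{1/10}$. Suppose that
\[
d^3\le N\le e^{B\sqrt d}\qquad\text{and}\qquad k\ge\frac{250\,n^2B^2d}{s^2\ln N}.
\]
With probability at least $1-e^{-2d}$, the random survey at scale $s$ estimates $\E_\mu F(\tilde\beta\cdot w_1,\dots,\tilde\beta\cdot w_n)$ to within $d^{-1/2}$, simultaneously for all $w_1,\dots,w_n\in[-2,2]^d$.
\end{lemma}

\begin{proof}
Fix the $w_i$, and let $u=(\tilde\beta\cdot w_i)_{i\le n}$. Then $B\|u\|_1\le R:=2nB\sqrt d$. Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $D=\lfloor k/2\rfloor$. Since $\ln N\le B\sqrt d$, we have $D\ge50R\ge\ln N$. Hence
\[
|P(u)-F(u)|\le R^{D+1}/(D+1)!\le e^{-D}\le1/N.
\]

A partial derivative of $P$ of order $j$ is the Taylor polynomial of degree $D-j$ of the corresponding derivative of $F$. If $j\le D/2$, the same remainder estimate bounds it at $u$ by $2B^j$. If $j>D/2$, bounding its terms one by one gives $B^je^R\le(2B)^j$. In both cases, $\|\nabla^jP(u)\|^2\le4(4nB^2)^j$.

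For each voter, apply $\widehat P$ to the $k$ vectors $(\xi\cdot w_i)_{i\le n}$ given by her answers. Given $\beta$, these vectors are independent with mean $u$. By Lemma~\ref{lem:proxy}, their covariance is at most $vI$ for $v=2\pi dn/s^2$. By Lemma~\ref{lem:ustat}, we obtain $N$ independent, identically distributed statistics. Their mean is within $1/N$ of the target, and their second moment is at most
\[
4\exp\left(\frac{16\pi n^2B^2d}{s^2k}\right)\le4N^{1/4}.
\]

Split the voters into $\ell=\lceil Cnd\ln d\rceil$ nearly equal groups, and take the median of the group averages. Each average has variance at most $8\ell/N^{3/4}=o(1/d)$. By the Chebyshev and Hoeffding inequalities, the median is within $d^{-1/2}/3$ of the mean, except with probability $e^{-\ell/8}$.

Now take a union bound over a grid of spacing $d^{-2}$ in $[-2,2]^{dn}$, which has at most $(5d^2)^{dn}$ points. For a point off the grid, use the estimate at the nearest grid point. Since $\|\tilde\beta\|_1\le\sqrt d$, this changes the target by at most $nBd^{-3/2}\le d^{-1/2}/3$.
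\end{proof}

Ranking probabilities are close to smooth functions. For a tuple $A\in\X^m$ and a set $E$ of rankings of $\{1,\dots,m\}$, write $\Pi_\mu(A)(E)$ for the probability that a random voter's ranking of $A$ lies in $E$.

\begin{lemma}\label{lem:rankings}
Let $m\ge2$ and $0<\eps<1$ satisfy $m/\eps\le d^{1/20}$. Let $d^3\le N\le e^{\sqrt d}$, $s^2=c\eps/\sqrt m$, and $k\ge Cm^4\eps^{-3}d/\ln N$. For each $E$, with probability at least $1-e^{-2d}$, the random survey at scale $s$ estimates $\Pi_\mu(A)(E)$ to within $\eps/3$ for all $A\in\X^m$.
\end{lemma}

\begin{proof}
Let $H(u)$ be the probability that sorting a sample of $\mathcal N(u,\frac12I_m)$ gives a ranking in $E$. Pinsker's inequality for Gaussians shows that $H$ is $1$-Lipschitz in the Euclidean norm. It also shows that $|H(\alpha u)-H(u)|\le C\sqrt m(1-\alpha)$ for $\alpha\in[\frac12,1]$, because multiplying $u$ by $\alpha$ has the same effect on rankings as dividing the noise by $\alpha$. By Lemma~\ref{lem:proxy}, replacing $\beta$ by $\tilde\beta$ therefore changes $H((\beta\cdot x)_{x\in A})$ by at most $C\sqrt m\,s^2\le\eps/9$.

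Let $F$ be the convolution of $H$ with the probability density proportional to $\prod_i(\sin(Bu_i/4)/u_i)^4$. The spectrum of $F$ lies in $[-B,B]^m$, so $F$ is $B$-smooth by Bernstein's inequality. The density has second moment $O(m/B^2)$, so $\|F-H\|_\infty\le\eps/9$ for $B=C\sqrt m/\eps$. Now apply Lemma~\ref{lem:smooth} with $n=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every comparison survey is a $k$-bit survey, so Theorem~\ref{thm:lower} gives both lower bounds. It remains to construct a system that uses comparisons.

Let $\eta_0=\Phi(-4)/4$. If $\eta>\eta_0$, Lemma~\ref{lem:rankings} with $m=2$ and $\eps=1/3$ estimates every $p_\mu(x,y)$ to within $1/9$, using $O(d/\ln N)$ questions per voter. Choosing the alternative with the larger estimated share is then $\eta$-faithful.

Suppose $\eta\le\eta_0$. Define $t_1\ge4$ by $\Phi(-t_1)=4\eta$, and let $B=900\eta/t_1$. Gaussian tail bounds give $\gamma\le B\le C\gamma$. Set
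\[
F(u)=\frac2\pi\int_0^{Bu/2}\left(\frac{\sin z}{z}\right)^2dz.
\]
This function is odd, increasing, and bounded by $1$. It is $B$-smooth, because the integrand is the characteristic function of a distribution on $[-2,2]$. Also, $F(u)\ge Bu/5$ whenever $0\le Bu\le2$.

Use scale $s=1$. Suppose $p_\mu(x,y)\ge1-\eta$, and write $t=\beta\cdot(x-y)$ and $u=\tilde\beta\cdot(x-y)$. Since $\E\Phi(-t)\le\eta$, Markov's inequality gives $\Pr[t<t_1]\le1/4$ and $\Pr[t<2]\le44\eta$. By Lemma~\ref{lem:proxy}, $u\ge t/2-2/3$ when $t\ge0$. Thus $u>0$ when $t\ge2$, and $u\ge t_1/3$ when $t\ge t_1$. It follows that
\[
\E F(u)\ge\tfrac34F(t_1/3)-44\eta\ge45\eta-44\eta=\eta.
\]
By oddness, the corresponding expectation for $y-x$ is at most $-\eta$.

Lemma~\ref{lem:smooth} with $n=1$ estimates all these expectations to within $d^{-1/2}$, using $O(\gamma^2d/\ln N)$ questions per voter. The hypothesis on $N$ gives $\eta\ge\gamma>d^{-1/2}$. So the system that chooses $x$ when its estimate for $x-y$ exceeds its estimate for $y-x$ is $\eta$-faithful.
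\end{proof}

\subsection{A Single Question}

Shortly after $N$ leaves the range of Theorem~\ref{thm:main}, one question per voter becomes enough.

\begin{proposition}\label{prop:one}
There is a $\frac13$-faithful system with $k=1$ and $N\le\exp(C\sqrt d\ln d)$.
\end{proposition}

\begin{proof}
By Jackson's theorem, $\Phi-\frac12$ is within $1/12$ of an odd polynomial of degree at most $D=\lceil C\sqrt d\rceil$ on $[-2\sqrt d,2\sqrt d]$. The coefficients of this polynomial are at most $e^D$. It therefore suffices to estimate $\E_\mu(\beta\cdot w)^j$ to within $d^{-D}$, for all odd $j\le D$ and all $w\in[-2,2]^d$.

Let $q(z)=\E_\mu\Phi(\beta\cdot z)-\frac12$, and let $Q$ be its Taylor polynomial at $0$ of degree $2D$. Put $h=d^{-6}$ and $\tau=(h^2d)^D$. On the cube $[-h,h]^d$ we have $|q-Q|\le\tau$.

The polynomials of degree at most $2D$ form a space of dimension $M\le(d+1)^{2D}$. Choose $M$ points in the cube that maximize the absolute value of the interpolation determinant. By Cramer's rule, the associated Lagrange polynomials are bounded by $1$ on the cube. For each chosen point $z$, ask $C\tau^{-2}\ln M$ voters to compare $z$ with $0$. This takes $d^{O(D)}$ voters, and with probability at least $2/3$ it estimates all $M$ values of $q$ to within $\tau$. Interpolation then recovers $Q$ to within $2M\tau$ on the cube.

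Apply the coefficient bound along lines through the origin. It shows that we recover the degree-$j$ part of $Q$ to within $2M\tau e^{2D}(2/h)^j$ on $[-2,2]^d$. For odd $j$, that part equals $c_j\E_\mu(\beta\cdot w)^j$, where the Taylor coefficient $c_j$ of $\Phi$ satisfies $|c_j|\ge1/(3\,j!)$. For $j\le D$, the error in the moment is thus at most $(CDd^3h)^D\le d^{-D}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
In the first range, apply Theorem~\ref{thm:main} with $\ln N$ equal to a large multiple of $d/k$, and then with a small multiple. In the second range, apply Theorem~\ref{thm:lower} with $\ln N$ equal to a small multiple of $\sqrt d$, and use Proposition~\ref{prop:one}.
\end{proof}

\section{Instantiation of the Four Steps}\label{sec:system}

The estimates of Section~\ref{sec:tradeoff} consult all $N$ voters, which is too slow at runtime. We now compress them into a small mixture of TM models.

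Fix $m$, $\eps$, $N$, $s$ and $k$ as in Lemma~\ref{lem:rankings}. Let $\mathcal E$ be a family of at most $2^d$ sets of rankings of $\{1,\dots,m\}$. For example, the $m^2$ events ``alternative $i$ is in position $j$'' determine all positional scores. If $m!\le d$, the family can contain every set of rankings.

\medskip\noindent\textbf{Step I: Data collection.} Run the random survey at scale $s$.

\medskip\noindent\textbf{Step II: Learning.} Form the estimates of Lemma~\ref{lem:rankings} for every $E\in\mathcal E$.

\medskip\noindent\textbf{Step III: Summarization.} Let $K=\lceil Cm^3d/\eps^2\rceil$. Search a fine finite net of the unit ball for $K$ vectors whose uniform mixture $\hat\mu$ matches all the estimates to within $2\eps/3$.

\medskip\noindent\textbf{Step IV: Aggregation.} Given a set of alternatives $A$, apply the desired voting rule to $\Pi_{\hat\mu}(A)$.

\begin{theorem}\label{thm:summary}
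For every population $\mu$, with probability at least $1-e^{-d}$, Step III succeeds and
\[
|\Pi_{\hat\mu}(A)(E)-\Pi_\mu(A)(E)|\le\eps\qquad\text{for all }A\in\X^m\text{ and }E\in\mathcal E.
\]
\end{theorem}

\begin{proof}
By a union bound, all estimates are accurate to within $\eps/3$ with the stated probability. By the triangle inequality, it suffices to show that some mixture of $K$ voters is also accurate to within $\eps/3$.

View a voter together with her $m$ noise terms as a point of $\R^{d+m}$. For fixed $E$, the event that her ranking of $A$ lies in $E$ is a fixed Boolean combination of $\binom m2$ halfspaces. As $A$ and $E\in\mathcal E$ vary, these events form a class of VC dimension $O(dm^3)$. So $K$ independent samples approximate all their probabilities with expected maximum error $O(\sqrt{dm^3/K})\le\eps/4$~\cite{Vershynin}. By Jensen's inequality, averaging out the noise terms does not increase this bound. Hence some $K$ voters have error at most $\eps/4$. Rounding them to a sufficiently fine net keeps the error below $\eps/3$.
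\end{proof}

The case $m=2$ already handles Borda count on sets of \emph{every} size. Indeed, the normalized Borda score of $x\in A$ is the average of $p_\mu(x,y)$ over $y\in A\setminus\{x\}$. The Borda winner under $\hat\mu$ is therefore within $2\eps$ of the best true score, simultaneously for all finite $A\subseteq\X$. The same is true for maximin. For fixed $\eps$, this takes $O(d/\ln N)$ questions per voter and $K=O(d)$ models. Step IV takes $O(K|A|(d+|A|))$ arithmetic operations and evaluations of $\Phi$. By Theorem~\ref{thm:lower}, the number of questions is optimal for $\eps<1/6$ and $\ln N\le c\sqrt d$.

\section{Two Further Barriers}\label{sec:barriers}

\subsection{Plurality}

Theorem~\ref{thm:summary} approximates plurality scores with $o(d)$ questions per voter, as long as $|A|\le(\ln N)^{1/5}$. For sets whose size is a larger power of $\ln N$, no such saving is possible.

\begin{theorem}\label{thm:plurality}
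Let $7\le N\le\exp(d^{1/5})$ and $k\le d/2000$. For every system with a $k$-bit survey of $N$ voters, there are a population and a set of $O(\ln^8N)$ alternatives with the following property. The plurality winner leads by at least a fifth of the vote, and the system chooses it with probability less than $2/3$.
\end{theorem}

\begin{proof}
By ignoring a feature if necessary, assume that $d=2n$ and $k\le d/1000$. Set
\[
D=\lceil2\log_2N\rceil,\qquad W=80D^2,\qquad m=(2W)^4,\qquad\rho=16\sqrt{(\ln m)/d}.
\]
Then $W\rho\le1$ and $2^{k\rho^2}\le m^{1/4}$.

\emph{Matching moments.} Let $P$ have degree at most $D$ and be bounded by $1$ on $\{0,\dots,W\}$, and let $M=\max_{[0,W]}|P|$. The Markov inequality for polynomials gives $|P'|\le2D^2M/W=M/40$ on $[0,W]$. So $M\le1+M/80$, whence $M\le2$ and $|P(0)-P(1)|\le1/20$.

By duality, $P(0)-P(1)=\int P\,d\nu$ for all $P$ of degree at most $D$, where $\nu$ is a signed measure on $\{0,\dots,W\}$ of total variation at most $1/20$. Taking $P=1$ shows that $\nu_+$ and $\nu_-$ have equal mass. Normalize $\delta_0+\nu_-$ and $\delta_1+\nu_+$ to obtain distributions $\lambda_0$ and $\lambda_1$. They have equal moments up to order $D$, and $\lambda_b(\{b\})\ge40/41$.

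\emph{The populations.} Let $Z_1,\dots,Z_m\in\{\pm1\}^n$ be independent and uniform. In population $b\in\{0,1\}$, each voter has a sign $\theta$ and a set $S\subseteq\{1,\dots,m\}$. With probability $1/4$, she has $\theta=-1$ and $S=\emptyset$. Otherwise $\theta=1$, and $S$ is a uniformly random set whose size is drawn from $\lambda_b$. Each coordinate of $V\in\{\pm1\}^n$ is generated independently: for each $i\in S$ it is copied from $Z_i$ with probability $\rho$, and with the remaining probability it is uniform. Her parameter is $\beta=(V,\theta\mathbf 1)/\sqrt d$.

The alternatives are $x_i=(Z_i,0)$ for $i\le m$, and $y_\pm=(0,\pm\frac\rho2\mathbf 1)$. Let $\Delta=\rho n/\sqrt d=8\sqrt{\ln m}$. Over the randomness of $Z$, $V$ and the TM noise, the utility of $x_i$ has mean $\Delta$ if $i\in S$, and mean $0$ otherwise. The utility of $y_\pm$ has mean $\pm\theta\Delta/2$. Each utility is subgaussian with variance proxy $1$. So all deviations are smaller than $\Delta/4$, except with probability $2(m+2)/m^2$. When they are, the voter ranks $y_\theta$ first if $S=\emptyset$, and otherwise ranks some $x_i$ with $i\in S$ first.

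By Markov's inequality, for at least half of all $Z$ the exceptional probability is at most $0.01$ in both populations. For such $Z$, alternative $y_+$ receives more than $0.72$ of the vote in population $0$. In population $1$, alternative $y_-$ receives at least $0.24$, and every other alternative receives at most $0.03$.

\emph{Indistinguishability.} Voters with $\theta=-1$ behave identically in the two populations, so fix a questionnaire $(f_a)$ for $\theta=1$. For a fixed answer $a$, let $g_S(Z)=\E[f_a(V)\mid Z,S]$. Averaging $g_S$ over the vectors $Z_i$ with $i\notin I$ gives $g_{S\cap I}$. The Hoeffding decomposition~\cite{OD} therefore reads $g_S=\sum_{I\subseteq S}h_I$, where the functions $h_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}g_J$ are orthogonal and do not depend on $S$.

The function $g_I$ is the multilinear extension of $f_a$ evaluated at $\rho\sum_{i\in I}Z_i$. Hence
\[
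\|h_I\|_2\le\|g_I\|_2=\big\|\T_{\rho\sqrt{|I|}}f_a\big\|_2.
\]
For $|I|=j$, the probability that $I\subseteq S$ is $\E[(|S|)_j/(m)_j]\le(W/m)^j$. It is the same in both populations if $j\le D$, and it is zero if $j>W$. There are at most $m^j$ sets of size $j$. By orthogonality and Lemma~\ref{lem:hyper}, the expected total variation distance between the two answer distributions is at most
\[
\sum_{j=D+1}^Wm^{j/2}\left(\frac Wm\right)^j2^{kj\rho^2}\le\sum_{j>D}2^{-j}\le N^{-2}.
\]
For all $N$ voters together, it is at most $1/N<1/6$. A system that chose each winner with probability at least $2/3$ would force a distance of at least $1/3$ for half of all $Z$, a contradiction.
\end{proof}

\subsection{Sequential Surveys}

In a \emph{sequential} $k$-bit survey, each voter's questionnaire may depend on all earlier answers. Such a survey could first search for the hidden pair of Theorem~\ref{thm:lower} and then ask about it. To defeat it, we use populations that also conceal where to look.

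\begin{theorem}\label{thm:sequential}
For all $\kappa,\delta>0$ there is $\eps>0$ such that the following holds for large $d$. No system with a sequential $k$-bit survey, $N\le d^\kappa$ and $k\le d^{1-\delta}$ is $(\frac12-\eps)$-faithful.
\end{theorem}

\begin{proof}
Let $D=\lceil(\kappa+1)/\delta\rceil$, and let $G$ be standard normal. We have $\E[e^{tG-t^2/2}\Phi(2G)]=\Phi(2t/\sqrt5)$ for real $t$, and hence for complex $t$. The function $\omega\mapsto\operatorname{Im}\Phi(2i\omega/\sqrt5)$ is not a polynomial on $[0,1]$. So there is a finitely supported signed measure $\nu$ on $[0,1]$, of total variation $1/2$, that annihilates polynomials of degree at most $D$ and gives this function a positive integral. Call that integral $2\eps$.

For $Z,V\in\{\pm1\}^d$, let
\[
h_Z(V)=\int\operatorname{Im}\prod_{l=1}^d\left(1+\frac{i\omega Z_lV_l}{\sqrt d}\right)d\nu(\omega).
\]
Then $|h_Z|\le\sqrt e/2<5/6$. The Fourier coefficient of $h_Z$ at a set $S$ is $\prod_{l\in S}Z_l$ times a number that depends only on $|S|$. That number vanishes for $|S|\le D$, and is always at most $d^{-|S|/2}$ in absolute value.

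Let $\mu_Z$ be the law of $V/\sqrt d$ when $V$ has density $1+h_Z$ with respect to the uniform distribution. The product above equals $(1+\omega^2/d)^{d/2}\exp(i\arctan(\omega/\sqrt d)\,Z\cdot V)$. By the central limit theorem, $p_{\mu_Z}(Z,-Z)$, which does not depend on $Z$, tends to $\frac12+2\eps$.

Fix a questionnaire. Let $P_Z$ be its answer distribution under $\mu_Z$, and let $Q$ be its answer distribution for uniform $V$. Discard answers with $Q(a)=0$. Since $P_Z\ge Q/6$, Parseval's identity and hypercontractivity give
\begin{align*}
\E_Z\mathrm{KL}(Q\|P_Z)
&\le6\sum_a\frac{\E_Z(P_Z(a)-Q(a))^2}{Q(a)}
\le6\left(\frac kd\right)^D\sum_a\frac{\|\T_{1/\sqrt k}f_a\|_2^2}{Q(a)}\\
&\le6\left(\frac kd\right)^D\sum_aQ(a)^{\frac{k-1}{k+1}}
\le24\left(\frac kd\right)^D.
\end{align*}

Under the uniform population, the history of the survey is independent of $Z$. By the chain rule, the expected divergence for the whole survey is at most $24N(k/d)^D\le24/d$. By Pinsker's inequality and the triangle inequality, the survey results under $\mu_Z$ and $\mu_{-Z}$ are at expected distance $o(1)$. Faithfulness requires distance at least $1/3$ for every $Z$.
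\end{proof}

\section{Discussion}

For a system that must handle every dilemma, the total number of answers is a poor measure of a dataset. Polynomially many voters with $O(d/\ln d)$ answers each are enough. With $d^{0.6}$ answers each, even $\exp(d^{0.3})$ voters surveyed in parallel are not. This favors recruiting a committed panel when the representation of alternatives is rich.

\subsection{Limitations}

First, our constants are crude. The results concern large $d$, as with learned embeddings, and do not show that the Moral Machine data are inadequate for $d=23$.

Second, faithfulness is a worst-case requirement. The lower bounds do not preclude high average accuracy on dilemmas drawn from the same distribution as the questions. Nor do they apply to populations of a known parametric form.

Third, Step III uses exhaustive search. Theorem~\ref{thm:summary} shows that the data determine a small mixture that is fast at runtime, but it does not find that mixture efficiently.

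\subsection{Extensions}

The main remaining question is the exact tradeoff for sequential surveys. Theorem~\ref{thm:sequential} shows that the dependence on $d$ remains nearly linear, but its margin $\eps$ shrinks with $\delta$ and $1/\kappa$. We do not know whether adapting to earlier voters lets $d^{0.9}$ questions and polynomially many voters identify every two-thirds majority. It would also be useful to determine how the cost of plurality grows with the number of alternatives between $(\ln N)^{1/5}$ and $\ln^8N$.

\end{document}
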